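# HOW DIMENSION GOVERNS THE LAST ITERATE OF A PARALLEL EXTRAGRADIENT METHOD WITH GOLDEN RATIO STEP IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass proposed a method for finitely many equilibrium problems that computes an extragradient point for each problem, selects the farthest one, and averages with a parameter $\varphi>1$. We ask how fast its last residual decays for monotone Lipschitz-type bifunctions with a common solution. On every $n$-dimensional Hadamard manifold, each run has residual $O(t^{-\gamma})$ with $\gamma=2^{-O(n)}$. This exponent does not depend on the bifunctions, their number, $\varphi$ or the curvature, and no error bound is assumed. In $\mathbb R^n$ the estimate is uniform once the step sizes have settled. For constant steps, the worst-case exponent in $\mathbb R^n$ is $2^{-\Theta(n)}$, already for convex quadratic minimization. For convex feasibility problems, with steps large enough to give exact projections, the worst-case exponent over all Hadamard spaces is exactly $(1+1/\varphi)/4$.

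2020 Mathematics Subject Classification. 47J25; 53C23; 65K15; 90C33.

Key words and phrases. equilibrium problem; Hadamard space; farthest element; golden ratio; last-iterate rate.

## 1. Introduction

Let $(\mathcal H,d)$ be a Hadamard space and let $\Upsilon_1,\dots,\Upsilon_m:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We study the problem

$$\text{find } q\in\mathcal H \text{ such that } \Upsilon_i(q,y)\ge0\quad \forall\, y\in\mathcal H,\ i=1,\dots,m, \tag{1}$$

whose solution set is denoted by $\Omega$. Constraints are included, since a closed convex subset of a Hadamard space is again a Hadamard space.

For $m=1$, Tran *et al.* [16] solved (1) by an extragradient method. Khatibzadeh and Mohebbi [12] carried it to Hadamard spaces, and Aremu *et al.* [3] made its step size self-adaptive. For $m\ge2$, Hieu *et al.* [11] computed the extragradient points in parallel and kept the farthest one, a rule that goes back to the relaxation method [14].

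Recently, Abass [1] combined these ideas with a golden ratio step. If $w_{t+1}^i$ is the extragradient point of $\Upsilon_i$ at $u_t$, the method reads

$$i_t\in\arg\max_i d(u_t,w^i_{t+1}),\qquad u_{t+1}=\tfrac{\varphi-1}{\varphi}\,w^{i_t}_{t+1}\oplus\tfrac1\varphi\,u_t. \tag{2}$$

Unlike the golden ratio algorithm of Malitsky [13, 15], this scheme retains both proximal steps. The paper [1] concerns $\Delta$-convergence and presents the averaging as an acceleration, but gives no rate. This suggests the following question.

*How fast does the residual $\delta_t=\max_i d(u_t,w^i_{t+1})$ tend to zero? Is its speed decided by $\varphi$, by $m$, or by the space?*

The smallest of the first $N$ residuals is easily seen to be $O(N^{-1/2})$. The difficulty is that a small residual can grow again. For one monotone Lipschitz variational inequality in Euclidean space, the last extragradient iterate still has rate $O(N^{-1/2})$ [6, 9].

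For the farthest-element rule, the closest results concern projections [5, 17]. In particular, unrelaxed remotest projections are Polyak subgradient steps, for which Zamani and Glineur [18] found the exact Euclidean last-iterate order $N^{-1/4}$. We know of no published last-iterate rate for (2) with general monotone bifunctions and $m\geq2$ that avoids an error bound.

For monotone Lipschitz-type bifunctions with $\Omega\neq\emptyset$, our contributions are as follows.

1. In any Hadamard space, a bound $\ell$ on the length of certain point configurations, called chains, gives the exponent $2^{-\ell-2}$ once the step sizes have settled (Theorem 3.3).
2. Chains in $\mathbb R^n$, and in small balls of $n$-dimensional Hadamard manifolds, have length $O(n)$. Hence every run on such a manifold converges at a polynomial rate whose exponent depends only on $n$ (Corollary 3.5).
3. In $\mathbb R^{3J+1}$, with constant steps and any $\varphi$, there are $2J$ convex quadratics for which the residual at a prescribed time $N$ is at least of order $N^{-2^{-J}}$ (Theorem 4.1). The exponential loss in the dimension is therefore unavoidable in the worst case.
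4. For relaxed remotest projections, $\varphi$ does decide the speed. The sharp dimension-free exponent is $(1+1/\varphi)/4$ (Theorem 3.6 and Example 4.3). This improves on the exponent $1/4$ of [18] for every finite $\varphi$.

Section 2 collects the tools. Section 3 proves the upper bounds, and Section 4 gives the examples that limit them.

## 2. Preliminaries

We write $\lambda x\oplus(1-\lambda)y$ for the point of the geodesic $[x,y]$ at distance $\lambda d(x,y)$ from $y$. In a Hadamard space, $d^2(\cdot,z)$ is convex, and so is the distance to a closed convex set.

**Lemma 2.1.** [4] *Let $\mathcal H$ be a Hadamard space.*

(i) *For all $a,b,x,y\in\mathcal H$,*
$$d^2(a,x)-d^2(b,x)-d^2(a,y)+d^2(b,y)\le2d(a,b)d(x,y).$$

(ii) *If $f:\mathcal H\to\mathbb R$ is convex and lower semicontinuous and $\mu>0$, then $\mu f+\frac12d^2(u,\cdot)$ has a unique minimizer $p=\operatorname{prox}_{\mu f}(u)$. Moreover,*
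$$2\mu\,(f(p)-f(z))\le d^2(u,z)-d^2(u,p)-d^2(p,z)\quad\forall\, z\in\mathcal H.$$

**Lemma 2.2.** *Let $M$ be a Hadamard manifold with sectional curvature at least $-\kappa^2$ on $B(p,r)$, and let $L=\sinh(\kappa r)/(\kappa r)$. Then $\exp_p$ is $L$-Lipschitz on the ball of radius $r$, and for $\xi,\eta$ in that ball,*
$$0\le d^2(\exp_p\xi,\exp_p\eta)-|\xi-\eta|^2\le4(L^2-1)|\xi||\eta|.$$

*Proof.* Rauch's comparison theorem [7] gives the Lipschitz bound. It also places the distance between $|\xi-\eta|$ and the corresponding distance $D$ in constant curvature $-\kappa^2$.

Rescale so that $\kappa=1$. Put $a=|\xi|$ and $b=|\eta|$, and let $\psi$ be the angle between $\xi$ and $\eta$. By the hyperbolic law of cosines,
$$\tfrac12\big(D^2-(a-b)^2\big)\le\cosh D-\cosh(a-b)=\sinh a\sinh b\,(1-\cos\psi)\le L^2ab(1-\cos\psi).$$
Now compare with $|\xi-\eta|^2=(a-b)^2+2ab(1-\cos\psi)$. □

Throughout Section 3 we assume that $\Omega\ne\emptyset$ and that each $\Upsilon=\Upsilon_i$ satisfies:

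(A1) $\Upsilon(x,\cdot)$ is convex and lower semicontinuous;

(A2) $\Upsilon(x,z)-\Upsilon(x,y)-\Upsilon(y,z)\le g\,(d^2(x,y)+d^2(y,z))$ for a constant $g>0$;

(A3) $\Upsilon(x,y)+\Upsilon(y,x)\le0$.

Condition (A3) is stronger than the pseudomonotonicity used in [1]. Example 4.4 shows that the weaker condition allows no uniform rate.

**Definition 2.3.** A *chain of length $\ell$* is a sequence of distinct points $p_0,\dots,p_\ell$ such that
$$d(p_j,p_i)<d(p_j,p_k)\qquad\text{whenever } i<k<j.$$

This reverses the inequality that defines self-contracted curves [8].

## 3. Main results

**Algorithm 3.1.** (Abass [1])

**Initialization:** Choose $u_1\in\mathcal H$, $\mu_1>0$, $\alpha\in(0,1)$, $\varphi\in(1,\infty]$ and a summable sequence $\sigma_t\ge0$. Put $\beta=1-1/\varphi\in(0,1]$.

**Step 1:** For $i=1,\dots,m$, compute
$$v_t^i=\operatorname{prox}_{\mu_t\Upsilon_i(u_t,\cdot)}(u_t),\qquad w^i_{t+1}=\operatorname{prox}_{\mu_t\Upsilon_i(v^i_t,\cdot)}(u_t).$$

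**Step 2:** Choose $i_t$ maximizing $d(u_t,w^i_{t+1})$, and set
$$w_{t+1}=w^{i_t}_{t+1},\qquad\delta_t=d(u_t,w_{t+1}),\qquad u_{t+1}=\beta w_{t+1}\oplus(1-\beta)u_t.$$

**Step 3:** Put
$$S^i_t=d^2(u_t,v^i_t)+d^2(v^i_t,w^i_{t+1}),\qquad \Theta^i_t=\Upsilon_i(u_t,w^i_{t+1})-\Upsilon_i(u_t,v^i_t)-\Upsilon_i(v^i_t,w^i_{t+1}),$$
$$\mu_{t+1}=\min\Big\{\mu_t+\sigma_t,\ \min_{i:\,\Theta^i_t>0}\frac{\alpha S^i_t}{2\Theta^i_t}\Big\}.$$

The step rule is printed in [1] with $\Upsilon_i(v^i_t,u_t)$ in place of $\Upsilon_i(u_t,v^i_t)$. We use the order that (A2) controls, and we rely on no result of [1]. The value $\varphi=\infty$ gives the method without averaging.

By (A2), $\mu_t\ge\min\{\mu_1,\alpha/(2g)\}$. Since $\mu_{t+1}\le\mu_t+\sigma_t$, the step sizes have a positive limit. Hence there is $t_0$ such that
$$(1+\alpha)\mu_t\le2\mu_s\qquad\forall\, s,t\ge t_0. \tag{3}$$
If $\sigma_t\equiv0$ and $2g\mu_1\le\alpha$, then $\mu_t$ is constant and we may take $t_0=1$.

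Fix $q\in\Omega$ and $R>0$ with $d(u_{t_0},q)\le R$, and put
$$\nu=\frac{1-\alpha}{2(1+\alpha)},\qquad A=\frac{16}{\nu^2}.$$

The next lemma says that an iterate with a very small residual attracts the other iterates, as a solution would.

**Lemma 3.2.** *For all $s,t\ge t_0$:*

(i) $d^2(u_{t+1},q)\le d^2(u_t,q)-\beta\nu\delta_t^2$ *and* $\delta_t\le2R$;

(ii) $d^2(u_{t+1},u_s)\le d^2(u_t,u_s)-\beta\nu\,(\delta_t^2-AR\delta_s)$;

(iii) $\delta_{s+1}\le A\delta_s$.

*Proof.* Fix $i$ and write $u=u_t$, $v=v^i_t$, $w=w^i_{t+1}$ and $S=S_t^i$. Step 3 and (3) give $2\mu_t\Theta^i_t\le(1-2\nu)S$. Add to this Lemma 2.1(ii) for $v$, tested at $w$, and for $w$, tested at $z$. We obtain
$$d^2(w,z)\le d^2(u,z)-2\nu S+2\mu_t\Upsilon_i(v,z)\qquad\forall\, z\in\mathcal H. \tag{4}$$
Taking $z=v$ gives $2\nu S\le d^2(u,v)-d^2(v,w)\le d(u,w)\sqrt{2S}$. Therefore
$$d(u_t,v^i_t)\le\delta_t/\nu\qquad\text{for every } i. \tag{5}$$

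From now on let $i=i_t$, so that $2S\ge\delta_t^2$. Since $\Upsilon_i(v,q)\le0$, inequality (4) gives $d^2(w,q)\le d^2(u,q)-\nu\delta_t^2$. Convexity of $d^2(\cdot,q)$ and the triangle inequality yield (i).

Let $v'=v^i_s$ and $w'=w^i_{s+1}$, with the same index $i=i_t$. The farthest-element rule at time $s$ gives $d(u_s,w')\le\delta_s$. Hence (4) at time $s$, with $z=v$, implies
$$-2\mu_s\Upsilon_i(v',v)\le d^2(u_s,v)-d^2(w',v)\le2\delta_s\,d(u_s,v).$$
By (A3), (3) and (5),
$$2\mu_t\Upsilon_i(v,v')\le4\delta_s\big(d(u_s,u_t)+\delta_t/\nu\big).$$
Insert this in (4) with $z=v'$. By Lemma 2.1(i) and (5), replacing $v'$ by $u_s$ costs at most $2\delta_t\delta_s/\nu$. Thus
$$d^2(w_{t+1},u_s)\le d^2(u_t,u_s)-\nu\delta_t^2+4\delta_s\,d(u_s,u_t)+6\delta_s\delta_t/\nu. \tag{6}$$

The last two terms sum to at most $(8+12/\nu)R\delta_s\le\nu AR\delta_s$, and convexity gives (ii).

For $t=s+1$ we have $d(u_s,u_t)\le\delta_s$. Then (6) gives $\nu\delta_{s+1}^2\le5\delta_s^2+6\delta_s\delta_{s+1}/\nu$, which implies (iii). □

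By (4) and (5), each $v_t^i$ lies within $\delta_t/\nu$ of $u_t$ and satisfies $\Upsilon_i(v^i_t,z)\ge-\delta_t\,d(u_t,z)/\mu_t$ for all $z$. So $\delta_t$ measures the accuracy reached in all $m$ problems.

**Theorem 3.3.** *Suppose that the set $\{u_t:t\ge t_0\}$ contains no chain of length greater than $\ell$. Then*
$$\delta_{t_0+N}\le A^2R\,(\beta N)^{-2^{-\ell-2}}\qquad\forall\, N\ge1. \tag{7}$$

*Proof.* Put $T=t_0+N$ and $\varepsilon_t=\delta_t/R\le2$. We may assume $\varepsilon_T>0$.

We go backwards in time, starting from $s_0=T$. Given $s_j$, let $s_{j+1}$ be the largest $s\in[t_0,s_j)$ with $A\varepsilon_s<\varepsilon_{s_j}^2$, and stop if there is none. Since $\varepsilon_{s_j}^2/A\le\varepsilon_{s_j}$, induction gives
$$\varepsilon_{s_j}=\min_{s_j\le t\le T}\varepsilon_t.$$
Maximality and Lemma 3.2(iii) give $\varepsilon_{s_{j+1}}\ge\varepsilon_{s_{j+1}+1}/A\ge\varepsilon_{s_j}^2/A^2$. Hence
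$$\varepsilon_{s_j}/A^2\ge(\varepsilon_T/A^2)^{2^j}. \tag{8}$$

Let $p_j=u_{s_j}$. For $j\geq1$ and $s_{j-1}\le t\le T$ we have $\varepsilon_t^2>A\varepsilon_{s_j}$. By Lemma 3.2(ii), the function $t\mapsto d(u_t,p_j)$ is strictly decreasing on $[s_{j-1},T+1]$. It follows that the points $p_0,p_1,\dots$ are distinct and form a chain.

The construction therefore stops at some $j\le\ell$. Then every $t\in[t_0,T]$ satisfies
$$\varepsilon_t\ge\varepsilon_{s_j}^2/A\ge A^3(\varepsilon_T/A^2)^{2^{\ell+1}},$$
by (8). On the other hand, summing Lemma 3.2(i) produces a time $t\in[t_0,T)$ with
$$\varepsilon_t\le(\beta\nu N)^{-1/2}\le A^3(\beta N)^{-1/2}.$$
These two inequalities give (7). □

A packing argument bounds the length of a chain in $\mathbb R^n$ exponentially in $n$. The next lemma gives a linear bound, and it tolerates the distortion in Lemma 2.2. Its last step is the standard trace bound for the rank; see [2].

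**Lemma 3.4.** *Let $p_0,\dots,p_\ell$ be a chain in a metric space. Suppose that $\xi_0=0,\xi_1,\dots,\xi_\ell\in\mathbb R^n$ satisfy*
$$0\le d^2(p_j,p_k)-|\xi_j-\xi_k|^2\le\epsilon|\xi_j||\xi_k|\quad\text{for all } j,k,\qquad\text{where } \epsilon\le\frac1{8\ell}.$$
*Then $\ell\le C_0n$, where $C_0=33000$.*

*Proof.* Let $D_k=\operatorname{diam}\{p_0,\dots,p_k\}$, so that $|\xi_k|\le D_k$. Among its predecessors, $p_k$ is farthest from $p_{k-1}$. Hence $d(p_k,p_{k-1})\ge D_k/2$, and the vectors
$$z_k=(\xi_k-\xi_{k-1})/D_k\qquad(1\le k\le\ell)$$
satisfy $\frac18\le|z_k|^2\le1$. We show that they are nearly orthogonal on average.

For $1\le k<j$, put $a_{kj}=d^2(p_j,p_k)-d^2(p_j,p_{k-1})\ge0$. Telescoping gives
$$0\le\sum_{i\le k}a_{ij}=d^2(p_j,p_k)-d^2(p_j,p_0)\le|\xi_k|^2-2\langle\xi_k,\xi_j\rangle+\epsilon|\xi_k||\xi_j|. \tag{9}$$

We claim that
$$\sum_{k<j}(a_{kj}/D_k)^2\le(15D_j)^2. \tag{10}$$
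Fix $j$, and group the indices $1\le k<j$ according to the integer $b$ with $2^{b-1}<D_k\le2^b$. For each nonempty group, let $k_b$ be its largest index and put $V_b=2^{-b}\xi_{k_b}$. Then $|V_b|\le1$.

Applying (9) to the pair $k_b<k_{b'}$ gives
$$\langle V_b,V_{b'}\rangle\le\tfrac12(2^{b-b'}+\epsilon)\qquad(b<b').$$
So the positive entries in each row of the Gram matrix of the $V_b$ sum to at most $3$. For real numbers $c_b$, it follows that
$$\Big|\sum c_bV_b\Big|^2+\Big|\sum|c_b|V_b\Big|^2=\sum_{b,b'}(c_bc_{b'}+|c_bc_{b'}|)\langle V_b,V_{b'}\rangle\le6\sum c_b^2.$$
By duality, $\sum_b\langle V_b,\xi_j\rangle^2\le6D_j^2$.

Using (9) again,
$$\sum_{k\text{ in group }b}\frac{a_{kj}}{D_k}\le2\big(2^b+2|\langle V_b,\xi_j\rangle|+\epsilon D_j\big).$$
Since $2^b<2D_j$, the Euclidean norm over $b$ of the right side is at most
$$2\big(4/\sqrt3+2\sqrt6+1/8\big)D_j\le15D_j.$$
The numbers $a_{kj}$ are nonnegative, so (10) follows.

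For $k\le j-2$, the quantity $2\langle\xi_k-\xi_{k-1},\xi_j-\xi_{j-1}\rangle$ differs from $a_{k,j-1}-a_{kj}$ by at most $2\epsilon D_kD_j$. Therefore
$$|\langle z_k,z_j\rangle|\le\frac{a_{k,j-1}+a_{kj}}{2D_kD_j}+\epsilon,$$
and (10) gives $\sum_{k\le j-2}\langle z_k,z_j\rangle^2\le16^2$.

The Gram matrix $G$ of $z_1,\dots,z_\ell$ thus satisfies $\operatorname{tr}G\ge\ell/8$ and $\operatorname{tr}G^2\le515\,\ell$. Its rank is at most $n$, so $(\operatorname{tr}G)^2\le n\operatorname{tr}G^2$. Hence $\ell\le64\cdot515\,n\le C_0n$. □

**Corollary 3.5.** *Let $\mathcal H$ be a closed convex subset of an $n$-dimensional Hadamard manifold $M$, and put $\gamma_n=2^{-C_0n-2}$.*

(i) *If $M=\mathbb R^n$, then $\delta_{t_0+N}\le A^2R(\beta N)^{-\gamma_n}$ for all $N\ge1$.*

(ii) *For every $M$, the sequence $\{u_t\}$ converges and $\delta_t=O(t^{-\gamma_n})$. The implied constant depends on the run.*

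(iii) *If the sectional curvature is at least $-\kappa^2$ on $B(q,3R)$, then (7) holds with $\ell=\lfloor2(1+8L)^n\rfloor$, where $L=\sinh(2\kappa R)/(2\kappa R)$.*

*Proof.* (i) Apply Lemma 3.4 with $\xi_k=p_k-p_0$ and $\epsilon=0$, and then Theorem 3.3.

(ii) By Lemma 3.2(i), $\delta_t\to0$ and $\{u_t\}$ has a cluster point $z$. Letting $u_s\to z$ in Lemma 3.2(ii) shows that $d(u_t,z)$ is eventually nonincreasing. So $u_t\to z$.

Consider a chain in $B(z,r)$ and put $\xi_k=\exp_{p_0}^{-1}p_k$. By Lemma 2.2, the distortion $\epsilon$ tends to zero with $r$. For small $r$, Lemma 3.4 therefore excludes chains of length $C_0n+1$ from $B(z,r)$, and hence all longer ones. Increase $t_0$ until the remaining iterates lie in this ball, and apply Theorem 3.3.

(iii) The iterates from $t_0$ on lie in $B(q,R)$. For a chain in this ball, write $p_j=\exp_{p_0}(r_j\eta_j)$ with $|\eta_j|=1$, for $j\ge1$. Cover the unit sphere by at most $(1+8L)^n$ sets of diameter at most $1/(2L)$.

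If $\eta_k$ and $\eta_j$ lie in the same set, Lemma 2.2 gives
$$d(p_j,p_k)\le|r_j-r_k|+\tfrac12\min\{r_j,r_k\}.$$
For $k<j$ the chain condition gives $d(p_j,p_k)>r_j$, which then forces $r_k>\frac32r_j$. If three indices $i<k<j$ shared a set, we would have
$$d(p_j,p_i)\ge r_i-r_j>\tfrac32r_k-r_j>r_k-\tfrac12r_j\ge d(p_j,p_k).$$
This contradicts Definition 2.3. So each set contains at most two indices. □

For feasibility problems the dimension disappears and $\varphi$ enters the exponent. The proof adapts the moving comparison point of Zamani and Glineur [18].

**Theorem 3.6.** *Let $C_1,\dots,C_m$ be closed convex subsets of any Hadamard space, with a common point $q$. Let $\Upsilon_i(x,y)=d(y,C_i)-d(x,C_i)$, and suppose that $d(u_1,q)\le R\le\mu_1$. Then*
$$\delta_{N+1}=\max_i d(u_{N+1},C_i)\le3R\,(1+\beta N)^{-\theta},\qquad\theta=\frac{2-\beta}4=\frac{1+1/\varphi}4.$$

*Proof.* Put $F=\max_id(\cdot,C_i)$. Here $\Theta^i_t=0$, so $\mu_t\ge R$. The map $\operatorname{prox}_{h\,d(\cdot,C)}$ moves $u$ the distance $\min\{h,d(u,C)\}$ towards its projection on $C$.

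As long as $d(u_t,q)\le R$, it follows that $\delta_t=F(u_t)$ and $u_{t+1}=\operatorname{prox}_{\beta\delta_td(\cdot,C_{i_t})}(u_t)$. Lemma 2.1(ii) gives
$$d^2(u_{t+1},z)\le d^2(u_t,z)-4\beta\theta\delta_t^2+2\beta\delta_tF(z)\qquad\forall\, z. \tag{11}$$
Taking $z=q$ shows by induction that (11) holds for all $t$.

Define
$$k_0=\frac6\beta,\quad k_{j+1}=k_j+\Big(\theta-\frac3{4k_j}\Big)^{-1},\qquad c_0=\frac76,\quad c_{j+1}=\Big(1-\frac1{k_j}\Big)^2c_j.$$
Then $2\le k_{j+1}-k_j\le8$. We claim that, for $0\le j\le N$,
$$\delta_{N+1}^2\le c_j\big[d^2(u_{N+1-j},z)+\beta k_jF(z)^2\big]\qquad\forall\, z. \tag{12}$$
The case $j=0$ holds because $F$ is $1$-Lipschitz.

For the induction step, write $u=u_{N-j}$, $\delta=F(u)$, $\tau=1/k_j$ and $f=(1-\tau)F(z)$. Apply (12) and (11) at the point $z'=\tau u\oplus(1-\tau)z$, where $F(z')\le\tau\delta+f$. The bracket in (12) is then at most
$$(1-\tau)^2d^2(u,z)+\beta\big[-(4\theta-3\tau)\delta^2+4\delta f+k_jf^2\big]\le(1-\tau)^2d^2(u,z)+\beta k_{j+1}f^2.$$
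This proves the claim.

Taking $j=N$ and $z=q$ gives $\delta_{N+1}\le\sqrt{c_N}\,R$. Since $k_{j+1}\le\frac73k_j$,
$$\sum_{j<N}\frac1{k_j}=\sum_{j<N}\Big(\theta-\frac3{4k_j}\Big)\frac{k_{j+1}-k_j}{k_j}\ge\theta\log\frac{k_N}{k_0}-\frac7{24}.$$
As $k_N/k_0\ge1+\beta N/3$, we conclude that
$$\sqrt{c_N}\le\sqrt{7/6}\;e^{7/24}(1+\beta N/3)^{-\theta}\le3(1+\beta N)^{-\theta}. \qquad\square$$

## 4. Examples

In this section $\sigma_t\equiv0$, and ties in Step 2 go to the smallest index. The step size is constant in each example. Thus a run restarted at one of its iterates reproduces the rest of that run.

**Theorem 4.1.** *For every $J\ge1$ there is $c(J)>0$ with the following property. For all $\varphi\in(1,\infty]$, $\mu_1>0$ and $N\ge1$, there are $2J$ convex quadratic forms $f_i$ on $\mathbb R^{3J+1}$ and a point $u_1$ with $|u_1|\le1$ such that Algorithm 3.1, applied to $\Upsilon_i(x,y)=f_i(y)-f_i(x)$, satisfies*
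$$\delta_{N+1}\ge c(J)\,(1+\beta N)^{-2^{-J}}.$$

These bifunctions satisfy (A1)–(A3) for every $g>0$, and $0\in\Omega$.

The construction has $J$ blocks. Block $k$ drifts at a speed of order $\lambda_k^2$ and builds up a residual of order $\lambda_k$. This residual keeps the block selected while it loads the next one, whose speed is of order $\lambda_k$. Each block thus takes a square root of the residual.

*Proof.* **Step 1: the functions.** Define constants by
$$c_0=1,\qquad K_k=8000/c_{k-1},\qquad c_k=c_{k-1}/(10K_k^2).$$
Put
$$\lambda_1=\big(B(1+\beta N)\big)^{-1/2},\qquad\lambda_{k+1}^2=K_k\lambda_k.$$
Choose $B\ge16000$, depending only on $J$, so large that $\lambda_k^2\le c_{k-1}/100$ for all $k\le J$.

Use coordinates $x_0,\dots,x_J$, $z_1,\dots,z_J$ and $y_1,\dots,y_J$, and put $a_k=x_{k-1}-z_k$ and $b_k=z_k-x_k$. Block $k$ consists of the two forms
$$F_{k,\omega}=\tfrac14\big[\lambda_k^2a_k^2+(y_k+\omega\lambda_kb_k)^2\big],\qquad\omega=\pm1.$$

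The Hessian $H$ of each form satisfies $0\preceq H\prec I$. Let the corresponding $f_i$ be the quadratic form with Hessian $\mu_1^{-1}H(I-H)^{-1}$. Then $\mu_t\equiv\mu_1$, and both proximal steps return $u-\nabla F_{k,\omega}(u)$.

Write $h_k=\beta\lambda_k^2/2\le1/200$ and $e=b_k+\omega y_k/\lambda_k$. An iteration that selects $F_{k,\omega}$ does three things:

- it transfers the amount $h_ka_k$ from $x_{k-1}$ to $z_k$;
- it transfers the amount $h_ke$ from $z_k$ to $x_k$;
- it replaces $y_k$ by $(1-\frac\beta2)y_k-\frac\beta2\omega\lambda_kb_k$.

Moreover,
$$4|\nabla F_{k,\omega}|^2=\lambda_k^2e^2+\lambda_k^4\big[a_k^2+(a_k-e)^2+e^2\big]. \tag{13}$$
Let $r_k=2\max_\omega|\nabla F_{k,\omega}|$. The selected block maximizes $r_k$, and $\delta_t=\frac12\max_kr_k$.

**Step 2: invariants.** Start with $x_0=1$ and all other coordinates zero. Let $P_k$ and $Q_k$ be the total amounts that block $k$ has transferred into $z_k$ and into $x_k$, respectively. Put $Q_0=1$ and $P_{J+1}=0$. Then
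$$a_k=Q_{k-1}-2P_k+Q_k,\qquad b_k=P_k-2Q_k+P_{k+1}.$$

Let the clock $\tau_k$ be $h_k$ times the number of past selections of block $k$. Let $T$ be the first time at which some clock is at least $1/20$. Then $T$ is finite, and all clocks are at most $1/16$ up to time $T$.

We claim that, up to time $T$, the quantities $P_k,Q_k,b_k$ are nondecreasing and
$$|y_k|\le\lambda_kb_k,\qquad P_k\le\tau_kQ_{k-1},\qquad Q_k\le2\tau_kP_k. \tag{14}$$
If this holds at the current time, then
$$\tfrac78Q_{k-1}\le a_k\le Q_{k-1}\le1,\qquad\tfrac34P_k\le b_k\le P_k,\qquad0\le e\le2P_k\le\tfrac18Q_{k-1}. \tag{15}$$
Selecting block $k$ adds $h_ka_k\in[0,h_kQ_{k-1}]$ to $P_k$ and $h_ke\in[0,2h_kP_k]$ to $Q_k$. It adds $h_k(a_k-2e)\ge0$ to $b_k$ and, if $k>1$, adds $h_ka_k\ge0$ to $b_{k-1}$. The new $y_k$ is a convex combination of $y_k$ and $-\omega\lambda_kb_k$. The claim follows by induction.

From (13) and (15),
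$$\max\{\lambda_kb_k,\ \lambda_k^2a_k\}\le r_k\le\lambda_k. \tag{16}$$
In particular $r_1>0$, so the selected block always has a positive residual.

**Step 3: no block starts too early.** Suppose that block $k+1$ is selected for the first time, before $T$. We show by induction on $k$ that at this moment
$$\tau_k\ge\frac1{4K_k},\qquad Q_k\ge c_k. \tag{17}$$

At this moment $e=0$ in block $k+1$, so $r_{k+1}=\sqrt2\,K_k\lambda_kQ_k$. Hence $Q_k>0$, and $P_k>0$ by (14). The inequality $r_{k+1}\ge r_k\ge\frac34\lambda_kP_k$ gives $P_k\le2K_kQ_k$. Together with (14), this proves the first part of (17).

By induction, $Q_{k-1}\ge c_{k-1}$ at every selection of block $k$. Therefore $P_k\ge\frac78c_{k-1}\tau_k$, and $Q_k\ge P_k/(2K_k)\ge c_k$. This proves (17).

The same lower bound on $P_k$, combined with (15), shows that for all $k\le J$ and up to time $T$,
$$b_k\ge\tfrac12c_{k-1}\tau_k. \tag{18}$$

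**Step 4: the last clock reaches $1/20$ first.** Suppose instead that the block selected at time $T-1$ is some $k<J$.

As a function of $e$, the right side of (13) is a convex quadratic whose minimum lies at $\lambda_k^2a_k/(1+2\lambda_k^2)\le\lambda_k^2$. Whenever $\tau_k\ge1/40$, inequality (18) gives $b_k\ge c_{k-1}/80>\lambda_k^2$. The farthest-element rule then takes the larger of the two values $e=b_k\pm|y_k|/\lambda_k$. Thus $e\ge c_{k-1}/80$.

Before time $T-1$, such selections advance $\tau_k$ by at least $1/40-2h_k\ge1/80$. At time $T-1$ we therefore have $Q_k\ge c_{k-1}/6400$. By (15) and (16),
$$r_{k+1}\ge\tfrac78K_k\lambda_kQ_k>\lambda_k\ge r_k.$$
This contradicts the selection of block $k$.

**Step 5: conclusion.** At time $T$ we have $\tau_J\ge1/20$. Since $\lambda_{k+1}\ge\sqrt{\lambda_k}$, inequalities (16) and (18) give
$$\delta_T\ge\frac{c_{J-1}}{80}\lambda_J\ge\frac{c_{J-1}}{80}\big(B(1+\beta N)\big)^{-2^{-J}}.$$

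Also $\tau_1\ge1/32000$ at time $T$. This is clear if $J=1$. If $J\geq2$, it follows from (17), because a block can be selected only after its predecessor has been. Hence $T-1\ge1/(32000h_1)\ge N$.

Restart the run at $u_{T-N}$. This point has norm at most $1$ by Lemma 3.2(i), and the restarted run has the required residual at time $N+1$. □

**Corollary 4.2.** *Fix $\alpha$, $\varphi$ and $\mu_1$, and let $\sigma_t\equiv0$. Let $W_n(N)$ be the supremum of $\delta_{N+1}$ over all finite families on $\mathbb R^n$ satisfying (A1)–(A3) with $2g\mu_1\le\alpha$, and over all starting points within distance $1$ of a solution. For $n\ge4$,*
$$2^{-C_0n-2}\le\liminf_{N\to\infty}\frac{-\log W_n(N)}{\log N}\le\limsup_{N\to\infty}\frac{-\log W_n(N)}{\log N}\le2^{-\lfloor(n-1)/3\rfloor}.$$

*Proof.* Combine Corollary 3.5(i) with Theorem 4.1, adding unused coordinates if necessary. □

**Example 4.3.** *Theorem 3.6 is sharp up to a factor $12$, for every $N\ge1$ and every $\varphi$.*

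The matrix $[1/\max\{j,k\}]$ equals $CC^{*}$, where $C$ is the Cesàro matrix. By Hardy's inequality [10], its norm is at most $4$. Hence there are unit vectors $\eta_1,\dots,\eta_{N+1}$ with
$$\langle\eta_s,\eta_t\rangle=-\frac1{4(N+2-s)}\qquad(s<t).$$
Let $u_1$ be a unit vector orthogonal to all of them, and put
$$\epsilon=\frac1{2(1+\beta N)},\qquad\xi_t=\sqrt\epsilon\,u_1+\sqrt{1-\epsilon}\,\eta_t,\qquad C_t=\{x:\langle\xi_t,x\rangle\le0\}.$$
Take $q=0$ and $R=1\le\mu_1$. For $s<t$,
$$\langle\xi_s,\xi_t\rangle=\rho_s:=\epsilon-\frac{1-\epsilon}{4(N+2-s)},$$
and $\rho_s$ decreases with $s$.

We show by induction that $i_t=t$ and $\delta_t=\sqrt\epsilon\prod_{s<t}(1-\beta\rho_s)$. If this holds before time $t$, then $u_t=u_1-\beta\sum_{s<t}\delta_s\xi_s$. For every $i\ge t$, the inner product $\langle\xi_i,u_t\rangle$ equals the stated positive value of $\delta_t$. For $i<t$ it is smaller by
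$$\beta(1-\rho_i)\delta_i+\beta\sum_{i<s<t}(\rho_i-\rho_s)\delta_s>0.$$
This completes the induction.

With $a=\beta(1-\epsilon)/4$, Bernoulli's inequality now gives
$$\delta_{N+1}\ge\sqrt\epsilon\,(1-\beta\epsilon)^N\prod_{j=2}^{N+1}\Big(1+\frac aj\Big)\ge\frac{\sqrt\epsilon}2\Big(1+\frac N2\Big)^a\ge\frac14(1+\beta N)^{-\theta}.$$
The last step uses $1+N/2\ge(1+\beta N)/2$, $2^a\le2^{1/4}$ and $(1+\beta N)^{\epsilon/4}\le e^{1/(8e)}$.

**Example 4.4.** *Pseudomonotonicity gives no uniform rate, even for $m=n=1$.*

On $\mathbb R$, let $\Upsilon(x,y)=G(x)(y-x)$, where $G(x)=\min\{x,\epsilon+|x-1|\}$ and $\epsilon>0$. The function $G$ is $1$-Lipschitz and has the sign of $x$. Hence $\Upsilon$ is pseudomonotone, (A2) holds with $g=1/2$, and $\Omega=\{0\}$.

Let $\mu=\mu_1\le\min\{\alpha,1/4\}$ and $u_1=1$. Then
$$\tfrac\mu2G(u_t)\le\delta_t\le2\mu G(u_t)\le\tfrac12u_t.$$
The iterates decrease to $0$ and must visit $[\frac14,\frac12]$, where $\delta_t\ge\mu/8$.

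The quantity $\epsilon+1-u_t$ grows by a factor of at most $3/2$ per step. So the time of this visit tends to infinity as $\epsilon\to0$. By restarting, we obtain $\delta_{N+1}\ge\mu/8$ for any prescribed $N$.

## 5. Conclusion

For monotone Lipschitz-type problems with a common solution, the parallel method has a polynomial last-iterate rate on every finite-dimensional Hadamard manifold, however many problems there are. In $\mathbb R^n$ with constant steps, its worst-case exponent is $2^{-\Theta(n)}$ for every $\varphi$. For feasibility problems, the golden ratio step does accelerate the method: it raises the sharp dimension-free exponent from $1/4$ to $(1+1/\varphi)/4$.

Three points remain open. We have not optimized $C_0$, and the constants $1/3$ and $C_0$ in Corollary 4.2 are far apart. The instance in Theorem 4.1 depends on $N$, so we do not claim that Corollary 3.5(ii) is sharp for a single run. Finally, we do not know whether the uniform exponent in Corollary 3.5(iii) must depend on the curvature.
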